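# LIPSCHITZ QUOTIENT MAPPINGS OF SMALL RATIO AND SINGLE-VALUEDNESS IN VARIATIONAL INCLUSIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $f$ be $\lambda$-Lipschitz and relaxed strongly accretive, with constant $\nu$, with respect to an $\eta$-Lipschitz set-valued mapping $T$ with closed bounded values. We prove that $T$ is single-valued when $\lambda\eta<1.005\,\nu$, provided that the Banach space is finite-dimensional or that $T$ is surjective. The same argument shows that a Lipschitz quotient mapping between Banach spaces, with ratio of constants below $1.005$, is a homeomorphism if one fiber is bounded, if one fiber has an isolated point, or if the spaces have the same finite dimension. No smoothness or strict convexity of the norms is required. In each dimension $n\ge3$ we give a norm for which $1.005$ cannot be replaced by $2$.

2020 Mathematics Subject Classification: 47H06, 49J53, 46B80.

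**1. Introduction.** Many existence theorems for variational inclusions ask a set-valued mapping to be both monotone and Lipschitz continuous in the Hausdorff metric. Such a mapping is necessarily single-valued, see Kenderov [9] and Liu and Li [10]. The setting of Siddiqi and Ahmad [15] escapes this observation. There the accretivity condition is placed on a Lipschitz mapping $f$ with respect to a set-valued mapping $T$, so that only $f\circ T$ collapses. We ask when the constants of $f$ and $T$ force $T$ itself to be single-valued.

The question contains an injectivity problem for the Lipschitz quotient mappings of Bates et al. [1]. Johnson et al. [7] described these mappings in the plane. Maleva [11] proved that a Lipschitz quotient self-mapping of the Euclidean plane is a homeomorphism if the ratio of its constants is below $2$, and obtained in $\mathbb R^n$ a threshold depending on $n$. Maleva and Villanueva-Segovia [12] treated other planar norms. Kauranen et al. [8] obtained the value $2$ in Euclidean $\mathbb R^n$ for mappings whose fibers are assumed to be discrete; see [5] for a discussion of that assumption. Xu and Yao [16] proved a fibration theorem for small ratio under a lower curvature bound, which among normed spaces only the Euclidean ones satisfy. In general Banach spaces, the injectivity theorems of John [6] and Gevirtz [4] concern mappings already known to be local homeomorphisms.

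In this paper we obtain one threshold, $1.005$, for all norms and all dimensions. Below it, a Lipschitz quotient mapping between Banach spaces is either a homeomorphism, or each point of each fiber has other points of that fiber near it at every scale. The second alternative cannot occur between spaces of the same finite dimension. Below the same threshold, $T$ is single-valued if it is surjective or if the space is finite-dimensional. To our knowledge, no threshold independent of both the norm and the dimension was known. We also show that the value $2$ fails in every dimension $n\ge 3$ for norms arbitrarily close to the Euclidean one. We do not determine the best absolute constant.

**2. Preliminaries and formulations.** In what follows, $E$ and $F$ are nonzero real Banach spaces. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $B(x,\infty)$ being the whole space. The nonempty closed bounded subsets of $E$ form the family $CB(E)$, with Hausdorff metric $D$, and $J$ is the normalized duality mapping.

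For $f,g:E\to E$, $T:E\to CB(E)$, and an m-accretive mapping $A$, the problem studied in [15] is to find $x\in E$ and $w\in T(x)$ with

$$0\in g(x)-f(w)+A(g(x)).\tag{2.1}$$

We retain only conditions (ii) and (iii) of [15, Theorem 4.3], with $\nu>0$.

DEFINITION 2.1. The pair $(f,T)$ is said to be *admissible* with constants $\lambda,\eta,\nu>0$ if $f$ is $\lambda$-Lipschitz, $D(T(x),T(y))\le\eta\|x-y\|$, and

$$\langle f(u)-f(v),j\rangle\le-\nu\|x-y\|^2\tag{2.2}$$

for all $x,y\in E$, $u\in T(x)$, $v\in T(y)$, and $j\in J(x-y)$. The mapping $T$ is *surjective* if its values cover $E$.

The next lemma is the usual argument of [9, 10].

LEMMA 2.2. *If $(f,T)$ is admissible, then $\Phi=f\circ T$ is a single-valued Lipschitz bijection of $E$, and $\Phi^{-1}$ is $(1/\nu)$-Lipschitz.*

PROOF. Let $u,u'\in T(x)$, $e=f(u)-f(u')$, and $j\in J(e)$. Choose $v_t\in T(x-te)$ with $v_t\to u'$ as $t\downarrow0$. By (2.2), $\langle f(u)-f(v_t),j\rangle\le0$, and in the limit $\|e\|^2\le0$. Thus $\Phi$ is single-valued and $\lambda\eta$-Lipschitz. Also (2.2) gives $\|\Phi(x)-\Phi(y)\|\ge\nu\|x-y\|$. Finally, $-\Phi$ is continuous and strongly accretive, and every such self-mapping of a Banach space is onto [2, Section 13]. $\square$

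DEFINITION 2.3 [1]. A mapping $G:E\to F$ is a *Lipschitz quotient mapping* with constants $\Lambda,c>0$ if it is $\Lambda$-Lipschitz and $G(B(w,r))\supset B(G(w),cr)$ for all $w\in E$ and $r>0$. We call $\Lambda/c$ its *ratio*.

For the rest of the paper we fix

$$L=1.005.$$

DEFINITION 2.4. Let $0<\rho\le\infty$, let $h:B(\bar w,\rho)\to F$ be nonexpansive, and let $\bar w\in X\subset B(\bar w,\rho)\subset E$. We call $(h,X)$ a *lifting pair* on $B(\bar w,\rho)$ if, whenever $w\in X$, $y\in F$, and $\|w-\bar w\|+L\|y-h(w)\|<\rho$, there exists $w'\in X$ such that

$$h(w')=y,\qquad\|w'-w\|\le L\|y-h(w)\|.\tag{2.3}$$

This property is preserved by translations and by rescaling both spaces by the same factor. It is also preserved by restricting $h$ and $X$ to $B(w_0,\rho')$, where $w_0\in X$ and $\|w_0-\bar w\|+\rho'\le\rho$.

SPECIAL CASES. (1) Let $(f,T)$ be admissible with $\lambda\eta<L\nu$, and put

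$$h=\frac{\nu}{\lambda}\,\Phi^{-1}\circ f,\qquad X=\bigcup_{x\in E}T(x).\tag{2.4}$$

Then $h$ is nonexpansive and $X\cap h^{-1}(y)=T(\lambda y/\nu)$. This set is a $(\lambda\eta/\nu)$-Lipschitz function of $y$ for the metric $D$. Hence $(h,X)$ is a lifting pair with $\rho=\infty$.

(2) If $G$ is a Lipschitz quotient mapping with $\Lambda/c<L$, then $(G/\Lambda,E)$ is a lifting pair with $\rho=\infty$.

(3) Let $G$ be $\Lambda$-Lipschitz near $\bar w$ and *metrically regular* there with constant $\mu$ [3], that is,

$$\operatorname{dist}(w,G^{-1}(y))\le\mu\|y-G(w)\|\quad\text{for $(w,y)$ near }(\bar w,G(\bar w)).\tag{2.5}$$

If $\Lambda\mu<L$, then $(G/\Lambda,B(\bar w,\rho))$ is a lifting pair for all small $\rho$.

**3. Branches of the inverse.** In this section $(h,X)$ is a lifting pair on $B(0,\rho)$ with $h(0)=0$, and one of the following holds:

(A) $\dim E=\dim F<\infty$;

(B) $X=B(0,\rho)$.

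We also suppose that $0\le\delta<\ell\le\rho$ and that no $w\in X$ with $h(w)=0$ satisfies $\delta<\|w\|<\ell$. Put $R=(\ell-\delta)/(2L)$, which may be infinite. For $\|y\|<R$, define

$$S(y)=\{w\in X:h(w)=y,\ \|w\|\le\delta+L\|y\|\},\qquad\Delta(y)=\operatorname{diam}S(y).\tag{3.1}$$

Since $h$ is nonexpansive, any point of $S(y)$ is at distance at least $\|y-z\|$ from any point of $S(z)$.

LEMMA 3.1. *Let $y,z\in B(0,R)$.*

(i) *The set $S(z)$ is nonempty, and for each $w\in S(z)$ there exists $p\in S(y)$ with $\|p-w\|\le L\|y-z\|$. In particular, $\Delta$ is $2L$-Lipschitz.*

(ii) *In case* (B), *if $w\in S(z)$, $q\in E$, and $\|z\|+\|q-w\|<R$, then $q\in S(h(q))$.*

PROOF. We first observe that for $w\in X$,

$$\|w\|+L\|h(w)\|<\ell\quad\Longrightarrow\quad\|w\|\le\delta+L\|h(w)\|.\tag{3.2}$$

Indeed, (2.3) gives a zero of $h$ in $X$ within $L\|h(w)\|$ of $w$. Its norm is less than $\ell$, and therefore at most $\delta$.

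(i) Applying (2.3) at $0$ shows that $S(z)\ne\emptyset$. Let $r=\max\{\|y\|,\|z\|\}$ and divide $[z,y]$ into pieces of length $\tau$, where $L\tau<\ell-\delta-2Lr$. Starting from $w$, apply (2.3) to these pieces in turn. Each new point has norm at most $\delta+Lr+L\tau<\ell-Lr$. Thus the step is allowed, and by (3.2) the new point lies in the corresponding value of $S$. The last point is the required $p$.

(ii) Let $r=\|z\|+\|q-w\|$. Then $\|q\|\le\delta+Lr<\rho$, so $q\in X$ and $\|h(q)\|\le r$. Since $\delta+2Lr<\ell$, (3.2) applies. $\square$

In case (A), Borsuk's theorem replaces (ii). The homotopy below is the one used to prove invariance of domain, see [2, Section 4].

LEMMA 3.2. *Let $w\in S(z)$ and $\|z\|+r<R$. Suppose that $\Delta\le\theta<r/2$ on $\bar B(z,r)$. Then each $q\in B(w,r-\theta)$ belongs to $\overline{\operatorname{co}}\,S(y)$ for some $y\in B(z,r)$.*

PROOF. In case (B), take $y=h(q)$. In case (A), let $\sigma(y)$ be the point of $\overline{\operatorname{co}}\,S(y)$ nearest to $w$ for some fixed Euclidean norm. By Lemma 3.1(i), $\sigma$ is continuous, and $\sigma(z)=w$. Since $\sigma(y)$ is within $\Delta(y)$ of every point of $S(y)$, we have

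$$\|h(\sigma(y))-y\|\le\theta\quad\text{on }\bar B(z,r).\tag{3.3}$$

Hence $\sigma$ takes different values at any two points of this ball at distance $r$. The homotopy

$$H_t(x)=\sigma\Big(z+\frac{x}{1+t}\Big)-\sigma\Big(z-\frac{tx}{1+t}\Big),\qquad0\le t\le1,\tag{3.4}$$

therefore has no zero with $\|x\|=r$. As $H_1$ is odd, Borsuk's theorem shows that $\deg(\sigma,B(z,r),w)$ is odd. By (3.3), $\|\sigma(y)-w\|\ge r-\theta$ when $\|y-z\|=r$. The degree at $q$ is thus also odd, and $q=\sigma(y)$ for some $y\in B(z,r)$. $\square$

Where $\Delta(y)=0$, we write $S(y)=\{s(y)\}$. Taking $\theta=0$, we obtain for $\|c\|+r\le R$ that

$$\Delta=0\text{ on }B(c,r)\quad\Longrightarrow\quad B(s(c),r)\subset s(B(c,r)).\tag{3.5}$$

We now show by an iteration that a positive diameter has to grow at a linear rate. Put $\kappa=3$ in case (A) and $\kappa=4/3$ in case (B).

LEMMA 3.3. *Suppose that $0<\Delta(z_0)\le t$ and $\|z_0\|+24t<R$. Then there exists $z\in\bar B(z_0,24t)$ such that*

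$$\Delta(z)>t,\qquad\|z-z_0\|\le\kappa\Delta(z).\tag{3.6}$$

PROOF. We claim that if $d=\Delta(z)>0$ and $\|z\|+21d<R$, then some $y\in\bar B(z,21d)$ satisfies

$$\Delta(y)\ge5d,\qquad\|y-z\|\le\kappa(\Delta(y)-d).\tag{3.7}$$

In case (A), any point of this ball with $\Delta(y)>10d$ will do. So in that case we may assume that $\Delta\le10d$ on the ball.

Choose $w,w'\in S(z)$ with $\|w-w'\|\ge0.95d$, and put $q=w+11(w'-w)$. Then $\|q-w'\|\le10d$. By Lemma 3.2 in case (A), and by Lemma 3.1(ii) in case (B), there is $y\in B(z,21d)$ with $q\in\overline{\operatorname{co}}\,S(y)$. Let $\tau=\|y-z\|$ and take $p\in S(y)$ with $\|p-w\|\le L\tau$. We have $\|q-p\|\le\Delta(y)$ and $\|p-w'\|\ge\tau$. Since $q-p=11(w'-p)-10(w-p)$,

$$\Delta(y)\ge11\tau-10L\tau=0.95\tau.\tag{3.8}$$

On the other hand,

$$\Delta(y)\ge\|q-w\|-\|p-w\|\ge10.45d-L\tau.\tag{3.9}$$

Eliminating $\tau$ gives $\Delta(y)\ge10.45d/(1+L/0.95)>5d$. Consequently $0.95\tau\le\Delta(y)\le\frac54(\Delta(y)-d)$, which proves (3.7).

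Starting from $z_0$, use (3.7) to pass from $z_k$ to $z_{k+1}$ as long as $\Delta(z_k)\le t$. Summation gives $\|z_k-z_0\|\le\kappa\Delta(z_k)$. Hence all the balls used lie in $\bar B(z_0,24t)$. The diameters increase by a factor of at least $5$, so the process stops at a point satisfying (3.6). $\square$

LEMMA 3.4. *If $\Delta$ vanishes near $0$, then it vanishes on $B(0,R)$.*

PROOF. Otherwise, there is a largest $r_0\in(0,R)$ such that $\Delta=0$ on $\bar B(0,r_0)$. Fix $t>0$ with $5050t\le r_0$ and $r_0+25t<R$. Choose $z_0$ with $\Delta(z_0)>0$ and $\|z_0\|\le r_0+t/4$. As $\Delta$ is $2L$-Lipschitz, $\Delta(z_0)\le t$, and the point $z$ given by Lemma 3.3 satisfies

$$t<\Delta(z)\le50t,\qquad0<\|z\|-r_0\le3.25\Delta(z).\tag{3.10}$$

Take $w,w'\in S(z)$ with $e=\|w-w'\|\ge0.95\Delta(z)$. Then $\|z\|-r_0\le4e$ and $101e\le r_0$. Put

$$c=(r_0-101e)\frac{z}{\|z\|},\qquad b=s(c).$$

We have $\|z-c\|\le105e$, so Lemma 3.1(i) gives $\|w-b\|\le106e$.

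By (3.5), each $p\in B(b,101e)$ is the only point of some $S(y)$. Its distances to $w$ and $w'$ then both lie between $\|y-z\|$ and $L\|y-z\|$. By continuity,

$$L^{-1}\|p-w\|\le\|p-w'\|\le L\|p-w\|\quad\text{for all }p\in\bar B(b,101e).\tag{3.11}$$

We apply (3.11) twice. The point $p_1=b+\frac{101}{106}(w-b)$ belongs to $\bar B(b,101e)$, and $\|w-p_1\|\le5e$. Hence $\|w'-p_1\|\le5Le$, so that $p_2=b+20(w'-p_1)$ belongs to the same ball. With $q=w+20(w'-w)$, we have

$$p_2-q=-\frac{6}{106}(w-b).$$

Thus $\|p_2-q\|\le6e$ and $\|p_2-w\|\ge14e$. But (3.11) now yields

$$\|q-p_2\|\ge20\|w'-p_2\|-19\|w-p_2\|\ge\Big(\frac{20}{L}-19\Big)14e>12e,\tag{3.12}$$

a contradiction. $\square$

**4. Injectivity and single-valuedness results.** We first prove a local theorem for lifting pairs and then apply it to the three special cases of Section 2.

THEOREM 4.1. *Let $(h,X)$ be a lifting pair on $B(\bar w,\rho)$. Suppose that one of the following conditions is satisfied:*

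(a) *$\dim E=\dim F<\infty$;*

(b) *$X=B(\bar w,\rho)$, and there exists $r>0$ with $10^6r\le\rho$ such that $h(w)\ne h(\bar w)$ whenever $r<\|w-\bar w\|<10^6r$.*

*Then $B(\bar w,\rho/3)\subset X$, and*

$$\|p-p'\|\le L\|h(p)-h(p')\|\tag{4.1}$$

*for all $p,p'\in B(\bar w,\rho/3)$.*

PROOF. In each case we first choose the origins so that $h(0)=0$ and the following holds:

($*$) $0$ is an isolated point of $X\cap h^{-1}(0)$, and for all small $y$ there is only one $w\in X$ with $h(w)=y$ and $\|w\|\le L\|y\|$.

*Case* (a). By (2.3), the image of $X\cap B(\bar w,\rho/10)$ contains a ball. Lipschitz mappings between spaces of equal finite dimension send null sets to null sets. By Rademacher's theorem, $h$ is therefore differentiable at some point of $X\cap B(\bar w,\rho/10)$. We take this point and its image as origins, and restrict the pair to $B(0,\rho')$, where $\rho'=0.9\rho$.

For $u\in F$ and small $t>0$, there is $w_t\in X$ with $h(w_t)=tu$ and $\|w_t\|\le Lt\|u\|$. Then $h'(0)(w_t/t)\to u$. So $h'(0)$ is onto, hence invertible, and

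$$w=h'(0)^{-1}h(w)+o(\|w\|)\quad\text{as }w\to0.\tag{4.2}$$

In particular, $0$ is an isolated zero of $h$. Section 3 thus applies with $\delta=0$ and a small $\ell$, and (4.2) gives $\Delta(y)=o(\|y\|)$. Choose $t>0$ with $25t<R$ and $\Delta\le t$ on $\bar B(0,25t)$. By Lemma 3.3, $\Delta=0$ on $\bar B(0,t)$. This proves ($*$).

*Case* (b). We may assume that $\bar w=0$, $h(0)=0$, and $r=1$, and we put $\rho'=\rho$. Section 3 applies with $\delta=1$ and $\ell=10^6$, so that $R>4\cdot10^5$. By Lemma 3.1(ii), $\|x\|\le1+L\|h(x)\|$ whenever $\|x\|<R$.

Let $\|y\|\le2000$, $p\in S(y)$, and $p'\in S(-y)$. For $\|x\|<R$,

$$2\|h(x)\|\le\|h(x)-y\|+\|h(x)+y\|\le\|x-p\|+\|x-p'\|,$$

and therefore

$$\|x\|\le1+\frac L2\big(\|x-p\|+\|x-p'\|\big).\tag{4.3}$$

Put $m=(p+p')/2$ and $v=(p-p')/2$. Both have norm at most $1+L\|y\|\le2011$. With independent symmetric random signs $\varepsilon_i$, define

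$$x_k=(100-k)m-(\varepsilon_1+\dots+\varepsilon_k)v,\qquad0\le k\le100.\tag{4.4}$$

All these points lie in $B(0,R)$, and $x_{k+1}$ is $x_k-p$ or $x_k-p'$ with equal probability. By (4.3), $\mathbb E\|x_k\|\le1+L\,\mathbb E\|x_{k+1}\|$. Since $\mathbb E|\varepsilon_1+\dots+\varepsilon_{100}|\le10$ and $L^{100}<1.65$, it follows that

$$100\|m\|\le1.65\,(100+10\|v\|).\tag{4.5}$$

Thus $\|p+p'\|\le3.63+0.33L\|y\|$. Keeping $p'$ fixed and letting $p$ vary, we obtain

$$\Delta(y)\le8+\tfrac23\|y\|\quad\text{for }\|y\|\le2000.\tag{4.6}$$

Suppose that $\Delta(z_0)>0$ for some $z_0\in\bar B(0,1)$. Lemma 3.3 with $t=80$ gives a point $z$ with $\|z\|\le2000$, $\Delta(z)>80$, and $\|z\|\le1+\frac43\Delta(z)$. By (4.6), $\Delta(z)\le\frac{26}3+\frac89\Delta(z)$, that is, $\Delta(z)\le78$. This is impossible. Hence $\Delta=0$ on $\bar B(0,1)$. In particular $S(0)=\{0\}$, and ($*$) follows.

*Conclusion in both cases.* Let $Z$ be the set of nonzero $w\in X\cap B(0,\rho')$ with $h(w)=0$. Put $\ell=\inf_{w\in Z}\|w\|$ if $Z\ne\emptyset$, and $\ell=\rho'$ otherwise. By ($*$), we may apply Lemma 3.4 with this $\ell$ and $\delta=0$. So $S$ is a single-valued $L$-Lipschitz mapping $s$ on $B(0,R)$, where $R=\ell/(2L)$. By (3.5), each $p\in E$ with $\|p\|<R$ equals $s(h(p))$. Hence the ball $B(0,R)$ of $E$ lies in $X$, and (4.1) holds on it.

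We show that $Z$ is empty. If it is not, rescale so that $R=1$ and $\ell=2.01$. Choose $w\in Z$ with $\|w\|<2.02$, and put $a=w/2.02$ and $b=h(a)$. Then $0.99<\|a\|<1$, so $a\in X$, and $0.98<\|b\|<1$ by (4.1). Since $\|a\|+L\|b\|<\ell\le\rho'$, (2.3) gives $u\in E$ with

$$h(a+u)=2b,\qquad\|u\|<L.\tag{4.7}$$

As $h(w)=0$, we have $\|u-1.02a\|=\|a+u-w\|\ge2\|b\|>1.96$. The point $p=u/L$ satisfies $\|p\|<1$ and $\|p-u\|<0.01$, so $\|p-a\|>1.93$. By (4.1), $\|h(p)-b\|>1.9$. Therefore

$$1.01>\|a+u-p\|\ge\|2b-h(p)\|\ge2\|b-h(p)\|-\|h(p)\|>2.8,\tag{4.8}$$

a contradiction.

Thus $R=\rho'/(2L)\ge0.44\rho$. Our origin is within $\rho/10$ of $\bar w$, and so $B(0,R)$ contains $B(\bar w,\rho/3)$. $\square$

THEOREM 4.2. *Let $E$ be a real Banach space and let $(f,T)$ be admissible with*

$$\lambda\eta<1.005\,\nu.\tag{4.9}$$

*If $E$ is finite-dimensional, or if $T$ is surjective, then $T$ is single-valued, and $T$ and $f$ are bi-Lipschitz homeomorphisms of $E$ onto itself.*

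PROOF. Consider the lifting pair (2.4). If $E$ is finite-dimensional, condition (a) holds. If $T$ is surjective, then $X=E$ and the fibers of $h$ are the values of $T$. These are bounded, so (b) holds for large $r$. By Theorem 4.1 with $\rho=\infty$, $h$ is a bi-Lipschitz homeomorphism of $E$ onto itself. Hence $T(x)=\{h^{-1}(\nu x/\lambda)\}$ and $f=\Phi\circ T^{-1}$. $\square$

Under these hypotheses, the component $w$ of a solution of (2.1) is determined by $x$, and the selection step of [15, Algorithm 3.5] leaves no choice.

THEOREM 4.3. *Let $G:E\to F$ be a Lipschitz quotient mapping between real Banach spaces, with ratio less than $1.005$. Then exactly one of the following holds:*

(i) *$G$ is a bi-Lipschitz homeomorphism of $E$ onto $F$;*

(ii) *for every $w\in E$ and every $r>0$ there exists $w'$ with $G(w')=G(w)$ and $r<\|w'-w\|<10^6r$.*

*In particular,* (i) *holds if some fiber of $G$ is bounded or has an isolated point. It also holds if $\dim E=\dim F<\infty$.*

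PROOF. The mapping $G$ is onto by Definition 2.3. Apply Theorem 4.1 to special case (2). The failure of (ii) is condition (b), and equality of finite dimensions is condition (a). $\square$

COROLLARY 4.4. *Let $G$ be $\Lambda$-Lipschitz near $\bar w$ and satisfy* (2.5), *with $\Lambda\mu<1.005$. Suppose that $\dim E=\dim F<\infty$, or that $\bar w$ is an isolated solution of $G(w)=G(\bar w)$. Then $G$ is a bi-Lipschitz homeomorphism of a neighborhood of $\bar w$ onto a neighborhood of $G(\bar w)$.*

PROOF. Apply Theorem 4.1 to special case (3), with $\rho$ small and $r=10^{-6}\rho$. The image of $B(\bar w,\rho/3)$ is a neighborhood of $G(\bar w)$ by (2.5). $\square$

REMARK 4.5. Surjectivity cannot be omitted from Theorem 4.2 in infinite dimensions. On $\ell_2$, put

$$T(x)=\{(t,x_1,x_2,\dots):|t|\le1\},\qquad f(w)=-(w_2,w_3,\dots).$$

This pair is admissible with $\lambda=\eta=\nu=1$. Also, no bound on the ratio makes the fibers connected for general norms. The mapping $G(w)=|w_1|-|w_2|$ from $\ell_1^2$ onto $\mathbb R$ has ratio $1$, and $G^{-1}(1)$ has two components.

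We finish by showing that the Euclidean value $2$ of [8, 11] is lost under small changes of the norm. Radon curves and the bound on their length are classical, see [13], and windings of normed planes appear in [12].

THEOREM 4.6. *For every $n\ge3$ there are norms on $\mathbb R^n$, arbitrarily close to the Euclidean norm, that admit a noninjective Lipschitz quotient self-mapping of ratio less than $2$. For these norms there is an admissible pair with $\lambda\eta<2\nu$ in which $T$ is surjective and not single-valued.*

PROOF. Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi\ne0$ be a smooth $\pi$-periodic function supported in $(\pi/6,\pi/3)+\pi\mathbb Z$, and put $N_0(re^{i\theta})=r(1+\varepsilon\chi(\theta))$. For small $\varepsilon>0$ this is a norm, and both $N_0$ and its dual norm $N_0^*$ are Euclidean near the axes. Define $N(x)=N_0(x)$ in the first and third quadrants, and $N(x)=N_0^*(ix)$ in the other two.

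Off the origin, the Hessian of $N^2/2$ tends uniformly to the identity as $\varepsilon\to0$. So $N$ is a smooth norm for small $\varepsilon$. The gradient of $N^2/2$ preserves each quadrant. Its Legendre transform can therefore be computed quadrant by quadrant, which gives $N^*(x)=N(ix)$. In other words, the functional $\det(x,\cdot)$ has norm $N(x)$.

Let $\gamma$ parametrize the unit circle of $N$ counterclockwise by $N$-arclength, with period $P$. The functional $\det(\cdot,\gamma')$ has norm one and vanishes on $\gamma'$, so it is the derivative of $N$ at $\gamma$. Thus $\det(\gamma,\gamma')=1$. It follows that $\det(\gamma,\cdot)$ is the derivative of $N$ at $\gamma'$, and that $P$ is twice the area of the unit ball.

By the Blaschke–Santaló inequality [14], the product of the areas of a symmetric planar convex body and its polar is at most $\pi^2$, with equality only for ellipses. Our ball has the same area as its polar. It is not an ellipse, since its boundary shares an arc with the Euclidean circle without being that circle. Hence

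$$k=P/\pi<2.\tag{4.10}$$

Take $\varepsilon$ so small that $k^2\ge3$ and that, by Taylor's formula,

$$N(x)^2+\tfrac34N(y)^2\le N(x+y)^2\le N(x)^2+\tfrac43N(y)^2\tag{4.11}$$

whenever the derivative of $N^2$ at $x$ vanishes on $y$. Define $\omega(re^{i\theta})=r\gamma(k\theta)$. This mapping winds twice, and its derivative sends $(\alpha+i\beta)e^{i\theta}$ to $\alpha\gamma+k\beta\gamma'$. Using (4.11) first with $x=\alpha\gamma$ and then with $x=k\beta\gamma'$, we get

$$\alpha^2+\beta^2\le N(\alpha\gamma+k\beta\gamma')^2\le k^2(\alpha^2+\beta^2).\tag{4.12}$$

On $\mathbb R^3$, put

$$\|x\|^2=x_1^2+N(x_2,x_3)^2,\qquad G(x)=\big(\sqrt2\,x_3,\ \omega(x_1+ix_2)\big).\tag{4.13}$$

By (4.11), $\|\xi\|^2-\xi_1^2-\xi_2^2$ lies between $\frac34\xi_3^2$ and $\frac43\xi_3^2$. Since $\frac43\le2\le\frac34k^2$, (4.12) gives

$$\|\xi\|\le\|G'(x)\xi\|\le k\|\xi\|\tag{4.14}$$

off the $x_3$-axis. So $G$ is $k$-Lipschitz. It is a two-sheeted covering over the complement of the $x_1$-axis. By (4.14), a segment in that complement lifts, from either preimage of its initial point, to a path of no greater length. By approximation and compactness, for all $w$ and $y$ there is $w'\in G^{-1}(y)$ with $\|w'-w\|\le\|y-G(w)\|$. Hence $G$ is a Lipschitz quotient mapping of ratio $k<2$.

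For $n>3$, form the $\ell_2$-sum with Euclidean $\mathbb R^{n-3}$ and extend $G$ by the identity. Finally, $f=-G$ and $T=G^{-1}$ form an admissible pair with $\lambda=k$ and $\eta=\nu=1$. $\square$

REMARK 4.7. The largest constant that can replace $1.005$ in Theorem 4.2, or in Theorem 4.3, thus belongs to $[1.005,2)$.
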